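\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[centering,textwidth=15cm,textheight=22cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\CutP}{\textsc{Cut}^\square}
\newcommand{\MC}{\textsc{MaxCut}}
\newcommand{\oK}{\widetilde{K}}
\newcommand{\oS}{\widetilde{S}}

\title{Cut Polyhedra of Minor-free Signed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Once the signs of the edge weights are fixed, \MC{} is a linear program over a polyhedron $P(G)$ attached to a signed graph $G$. Chimani, Juhnke-Kubitzke, Nover, and R\"omer described the cut polytopes of $K_{3,3}$-minor-free graphs by inequalities glued together from cycles and copies of $K_5$. We show that these inequalities, with nonnegativity, describe $P(G)$ if and only if $G$ has neither of two signed graphs on six nodes as a minor. This happens precisely when all facets of $P(G)$ have $0/1$ coefficients. For these signed graphs we prove an integral min-max relation for Eulerian weights, extending a theorem of Geelen and Guenin. If only one of the two minors, an odd $K_5$ with a split node, is excluded, then one further class of inequalities completes the description, and \MC{} can be solved in polynomial time.
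\end{abstract}

\maketitle

\section{Introduction}

Given a graph $G=(V,E)$ with edge weights $c_e$ of arbitrary sign, the NP-hard \MC{} problem \cite{Kar72} asks for a set $U\subseteq V$ such that the set $\delta(U)$ of edges leaving $U$ has largest total weight. Writing $x^{\delta(U)}$ for the indicator vector of $\delta(U)$, this means maximizing $c^Tx$ over the \emph{cut polytope}
$$\CutP(G)=\conv\{x^{\delta(U)}: U\subseteq V\}.$$

Complete linear descriptions of $\CutP(G)$ are known for few classes of graphs. Barahona and Mahjoub \cite{BM86}, building on work of Seymour \cite{Sey81}, showed that edge and cycle inequalities suffice exactly when $G$ is $K_5$-minor-free. Chimani, Juhnke-Kubitzke, Nover, and R\"omer \cite{CJNR19} treated the other Kuratowski graph. If $G$ is $K_{3,3}$-minor-free, then each remaining facet has coefficients $0,\pm1$ and arises by adding cycle and $K_5$-inequalities so that common edges cancel. They left the signs and right-hand sides undetermined, and asked which other graphs are described by the same inequalities \cite[Question~3]{CJNR19}.

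For cycle inequalities, the corresponding question has a much finer answer than the exclusion of $K_5$. Call an edge \emph{odd} if its weight is positive and \emph{even} if its weight is negative. For a fixed signed graph $G$, the relevant part of the cut polytope is captured by a polyhedron $P(G)$, defined in Section~\ref{sec:prelim}. If all edges are odd, this is the setting of weakly bipartite graphs and the bipartite subgraph polytope \cite{GP81,BGM85,FMU92}. Guenin \cite{Gue01} proved that nonnegativity and odd cycle inequalities describe $P(G)$ if and only if $G$ does not have the all-odd complete graph $\oK_5$ as a signed minor; see \cite{Sch02} for a short proof. Such signed graphs may have arbitrarily large clique minors in the ordinary sense.

Geelen and Guenin \cite{GG02} strengthened this result to an integral min-max relation for Eulerian graphs. Abdi and Guenin \cite{AG14} extended the latter to odd $T$-joins with two terminals, still excluding $\oK_5$. For unsigned graphs, a general connection between families of valid inequalities and minor-closed classes is developed in \cite{KLM23}.

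\subsection*{Our contribution and organization of this paper}
We prove the analogue of the theorems of Guenin and of Geelen and Guenin for the inequalities of \cite{CJNR19}. The excluded minors are the all-odd complete graph $\oK_6$ and the signed graph $\oS$ obtained from $\oK_5$ by splitting one node into two nodes of degree three, joined by an even edge.

Section~\ref{sec:prelim} fixes notation and states the known results that we use. In Section~\ref{sec:structure}, we study how an $\oS$-minor-free signed graph can be attached to a $\oK_5$-minor.

In Section~\ref{sec:garlands}, we bring the inequalities of \cite{CJNR19} into the closed form
$$\sum_{e\in E(F)}y_e\ \ge\ 1+\tfrac35\bigl(|E(F)|-|V(F)|\bigr),$$
where $F$ ranges over certain signed subgraphs that we call \emph{garlands}. We then prove a decomposition theorem for Eulerian signed graphs without $\oS$- and $\oK_6$-minors, in which garlands take over the role of odd cycles.

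Section~\ref{sec:linear} contains the main results. Nonnegativity and garland inequalities describe $P(G)$ if and only if $G$ has no $\oS$- and no $\oK_6$-minor. These are also exactly the signed graphs for which all facets of $P(G)$ have $0/1$ coefficients, and exactly those for which the dual program has an integral solution attaining the optimum over $P(G)$ for all Eulerian weights (Theorem~\ref{thm:main}). After adding subdivided hexagonal inequalities, the description is complete if and only if $G$ has no $\oS$-minor (Theorem~\ref{thm:hex}). In that case \MC{} is solvable in polynomial time.

For unsigned graphs, this identifies the largest subgraph-closed class to which the description of \cite{CJNR19} extends, and we list the facets for this class without redundancy (Corollary~\ref{cor:unsigned}). It contains all $K_{3,3}$-minor-free and all $K_5$-minor-free graphs. Thus we answer the question of \cite{CJNR19} for each fixed sign pattern and for subgraph-closed classes. We do not settle it for the cut polytope of a single unsigned graph; see Section~\ref{sec:conclusion}.

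\section{Preliminaries}\label{sec:prelim}

We collect the terminology on graphs, signed graphs, and their polyhedra. Background on cut polytopes can be found in \cite{DL10}.

\subsection*{Graphs}
Graphs have no loops. Parallel edges are allowed unless a graph is called simple, and two of them form a cycle, called a \emph{digon}. A graph is \emph{Eulerian} if all degrees are even. It is \emph{$k$-connected} if it has more than $k$ nodes and stays connected whenever fewer than $k$ nodes are deleted.

Let $T\subseteq V(G)$. A \emph{$T$-path} joins two distinct nodes of $T$ and has no inner node in $T$. It is \emph{proper} if it has an inner node. A \emph{$T$-piece} is a connected subgraph $J$ with $T\subseteq V(J)$ that contains all edges of $G$ incident with $V(J)\setminus T$. For a component $D$ of $G-T$, let $N(D)$ be the set of its neighbors in $T$, and let $G_D$ be the $N(D)$-piece formed by the edges incident with $D$. For a subgraph $F$ and $y\in\R^{E(G)}$ we write $y(F)=\sum_{e\in E(F)}y_e$.

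\subsection*{Signed Graphs}
In a \emph{signed graph}, each edge $e$ has a sign $\sigma_e\in\{\pm1\}$. The sign of a path or cycle is the product of the signs of its edges. Sign $+1$ is called \emph{even} and sign $-1$ \emph{odd}. \emph{Switching} at a node reverses the signs of all incident edges, and we identify signed graphs that differ by switchings. A signed graph is \emph{balanced} if it has no odd cycle or, equivalently, if it can be switched so that all edges are even.

\emph{Minors} are formed by switching, deleting nodes or edges, and contracting even edges; loops are discarded. A \emph{subdivision} replaces edges by internally disjoint paths of the same signs. The original nodes are its \emph{branch nodes} and these paths its \emph{branch paths}.

A simple signed graph $H$ is a minor of $G$ if and only if, after switching, $G$ contains an \emph{$H$-model}. This consists of disjoint trees $B_v$ of even edges, for $v\in V(H)$, and for each $uv\in E(H)$ a \emph{connecting edge} of the same sign between $B_u$ and $B_v$. Let $B_v^+$ be the tree obtained by attaching the connecting edges at $B_v$ as pendant edges. We always prune $B_v$ so that $B_v^+$ has no other leaves. A model uses no two parallel edges. Hence \emph{duplicating} an edge, that is, adding a parallel edge of the same sign, creates no $H$-minor.

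Let $\oK_n$ be the complete graph on $n$ nodes with all edges odd. The signed graph $\oS$ has nodes $a,b,2,3,4,5$, the even edge $ab$, and the odd edges
$$a2,\ a3,\ b4,\ b5,\ 23,\ 24,\ 25,\ 34,\ 35,\ 45.$$
Contracting $ab$ gives $\oK_5$. The underlying graph $S$ is a $K_{3,3}$ with classes $\{a,4,5\}$ and $\{b,2,3\}$, plus one edge in each class. Since $\oS$ has the odd $4$-cycle $a,2,4,b$, it is not a minor of $\oK_6$.

\begin{lem}\label{lem:balance}
Let $J$ be a $T$-piece of a $2$-connected signed graph $G$, where $|T|\ge2$. If all $T$-paths in $J$ are even, then switching at suitable nodes of $V(J)\setminus T$ makes all edges of $J$ even.
\end{lem}

\begin{proof}
Obtain $J^+$ from $J$ by joining a new node $r$ to all of $T$ by even edges. Then $J^+-r$ is connected. For $z\in V(J)$, each node of $J-z$ is linked to $T\setminus\{z\}$ by a path in $G-z$, and this path stays in $J$ until it reaches $T$. So $J^+$ is $2$-connected.

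Each cycle through $r$ consists of two new edges and some $T$-paths, and is therefore even. An odd cycle $C$ avoiding $r$ could be joined to $r$ by two paths meeting only in $r$. The two arcs of $C$ would complete these paths to cycles of different signs. Thus $J^+$ is balanced, and switching at some node set makes all its edges even. Passing to the complement if necessary, this set avoids $r$, and then it also avoids $T$.
\end{proof}

\subsection*{Cut Polyhedra}
A \emph{state} of a signed graph $G=(V,E)$ is a vector $s\in\{\pm1\}^V$. It \emph{frustrates} an edge $e=uv$ if $s_us_v\ne\sigma_e$. Let $y^s\in\{0,1\}^E$ be the indicator vector of the frustrated edges. The \emph{cut polyhedron} of $G$ is
$$P(G)=\conv\{y^s: s\in\{\pm1\}^V\}+\R^E_{\ge0}.$$
It is full-dimensional and invariant under switching. An inequality with all coefficients in $\{0,1\}$ is a \emph{rank inequality}.

For $w\ge0$ let $\tau_w(G)=\min_s w^Ty^s$. For unit weights we write $\tau(G)$ and call the minimizing states \emph{optimal}. We use the following immediate facts.
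\begin{itemize}
\item A cycle has an odd number of frustrated edges if and only if it is odd.
\item \emph{Flipping} a node $v$, that is, negating $s_v$, changes the number of frustrated edges by an amount congruent to $\deg(v)$ modulo $2$.
\item If $F_1,\dots,F_r$ are edge-disjoint subgraphs, then $\tau_w(G)\ge\sum_i\tau_w(F_i)$. Equality holds for the blocks of $G$.
\end{itemize}

The substitution
\begin{equation}\label{eq:subst}
y_e=1-x_e\ \text{ for odd } e,\qquad y_e=x_e\ \text{ for even } e
\end{equation}
maps the indicator vectors of cuts to the vectors $y^s$. For weights $c\in\R^E$ on a simple graph $G$, let $G_c$ consist of the edges with $c_e\neq0$, where $e$ is odd if $c_e>0$ and even otherwise. Under \eqref{eq:subst}, maximizing $c^Tx$ over $\CutP(G)$ amounts to minimizing $\sum_e|c_e|y_e$ over $P(G_c)$. Conversely, let $G$ be a simple signed graph. A facet of $P(G)$ with all coefficients positive is bounded, and so it is the image of a facet of $\CutP(G)$.

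We rely on the following three theorems.

\begin{thm}[Geelen and Guenin \cite{GG02}]\label{thm:GG}
An Eulerian signed graph $G$ without a $\oK_5$-minor contains $\tau(G)$ edge-disjoint odd cycles.
\end{thm}

\begin{thm}[Lov\'asz \cite{Lov76}, Cherkassky \cite{Che77}]\label{thm:LC}
Let $J$ be a graph and $X\subseteq V(J)$ such that all nodes outside $X$ have even degree. For $i\in X$, let $\lambda_i$ be the minimum size of a cut separating $i$ from $X\setminus\{i\}$. Then there is a family of edge-disjoint $X$-paths in which each $i\in X$ is an end of exactly $\lambda_i$ paths.
\end{thm}

\begin{thm}[see {\cite[Section 30.6]{DL10}}]\label{thm:K6}
The facets of $\CutP(K_6)$ are defined by the inequalities $x(K_3)\le2$ and $x(K_5)\le6$ for its complete subgraphs on three and five nodes, the inequalities $x(K_6)+\sum_{e\ni t}x_e\le12$ for its nodes $t$, and their switchings. Here, switching replaces $x_e$ by $1-x_e$ on all edges of a cut.
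\end{thm}

Facets of cut polyhedra lift along minors by a standard argument.

\begin{lem}\label{lem:lift}
Let $G$ be a signed graph.
\begin{enumerate}[(a)]
\item An inequality supported on a subgraph $G'$ defines a facet of $P(G)$ if and only if it defines a facet of $P(G')$.
\item Let $e$ be an even edge without parallel edges. Each facet-defining inequality of $P(G/e)$ becomes facet-defining for $P(G)$ by giving $y_e$ a suitable coefficient.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The polyhedron $P(G')$ is a coordinate projection of $P(G)$. The face of $P(G)$ projects onto the face of $P(G')$ and is unbounded in each omitted coordinate direction. So the two faces have the same codimension.

(b) The facet $y_e=0$ of $P(G)$ is $P(G/e)$. Each facet of this facet is its intersection with another facet of $P(G)$.
\end{proof}

\section{$\oS$-minor-free Signed Graphs}\label{sec:structure}

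The description in \cite{CJNR19} rests on the classical fact that $K_5$ is the only non-planar $3$-connected $K_{3,3}$-minor-free simple graph. The two lemmas below are signed counterparts of the rerouting argument behind this fact; compare \cite[Proposition~3.2]{CJNR19}. In the signed setting, infinitely many $3$-connected graphs remain.

\begin{lem}\label{lem:topological}
Let $G$ be $\oS$-minor-free and $n\ge5$. Then each $\oK_n$-model in $G$ is a $\oK_n$-subdivision with one branch node in each of its trees.
\end{lem}

\begin{proof}
Suppose that some $B_v^+$ has two nodes of degree at least three. Then some edge $e$ of $B_v$ has at least two leaves of $B_v^+$ on each side. Choose two on each side, keep $B_v$ and the four trees to which the chosen connecting edges lead, and delete all other trees. Contracting all tree edges except $e$ gives $\oS$. Hence each $B_v^+$ is a subdivided star.
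\end{proof}

\begin{lem}\label{lem:paths}
Let $G$ be $\oS$-minor-free, and let $T$ be the set of branch nodes of a $\oK_5$-subdivision $H\subseteq G$ whose branch paths are all odd. If a component $D$ of $G-T$ contains the inner nodes of an odd proper $T$-path, then $|N(D)|=2$.
\end{lem}

\begin{proof}
Write $T=\{1,\dots,5\}$ and denote the branch paths by $P_{ij}$. If $D$ is disjoint from $H$, we use the given path in place of the branch path with the same ends. So we may assume that $D$ contains the inner nodes of a proper branch path, say $P_{12}$.

Suppose that $D$ has a neighbor other than $1$ and $2$. Then there is a path $Q$, internally disjoint from $H$, from an inner node $p$ of $P_{12}$ to a node $q\in V(H)\setminus V(P_{12})$. If $q\notin T$, then $q$ is an inner node of a branch path with an end outside $\{1,2\}$. By switching at inner nodes of that path, we can make all edges of the segment from $q$ to this end even, and we contract them. Thus we may assume $q=3$.

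Follow $Q$ from $3$ to $p$ and continue along $P_{12}$ to $1$ or to $2$. Since $P_{12}$ is odd, one of these two paths is odd, say the one ending in $1$. After switching at $p$ if necessary, the segment of $P_{12}$ from $p$ to $1$ is even. Then $Q$ and the segment from $p$ to $2$ are odd. Deleting the edges and inner nodes of $P_{13}$ from $H\cup Q$ leaves an $\oS$-subdivision with $a=p$ and $b=1$, a contradiction.
\end{proof}

We first apply these lemmas in the presence of a $\oK_6$-minor.

\begin{prop}\label{prop:K6}
Let $G$ be a $2$-connected $\oS$-minor-free signed graph with a $\oK_6$-minor. After switching, there is a set $W$ of six nodes such that $G$ is the union of $\{i,j\}$-pieces $J_{ij}$, one for each pair of nodes in $W$, with the following properties. The pieces are edge-disjoint and share no nodes outside $W$, we have $V(J_{ij})\cap W=\{i,j\}$, and all paths from $i$ to $j$ in $J_{ij}$ are odd.
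\end{prop}

\begin{proof}
Lemma~\ref{lem:topological} gives a $\oK_6$-subdivision with branch nodes $W$ and odd branch paths $P_{ij}$. For $m\in W$, put $T_m=W\setminus\{m\}$, and let $D_m$ be the component of $G-T_m$ containing $m$. It has five neighbors. By Lemma~\ref{lem:paths}, no odd proper $T_m$-path has its inner nodes in $D_m$.

Let $Q$ be a $W$-path from $i$ to $j$, and pick $l\in W\setminus\{i,j\}$. Since $Q-j$ lies in $D_i$, it contains no inner node of $P_{jl}$. So $Q\cup P_{jl}$ is a proper $T_j$-path with inner nodes in $D_j$. This path is even, and hence $Q$ is odd.

If a component of $G-W$ had three neighbors, these would be the leaves of a subdivided $K_{1,3}$. The three paths between the leaves cannot all be odd, as each edge lies on exactly two of them. So each component has exactly two neighbors. Let $J_{ij}$ consist of all edges between $i$ and $j$ and all $G_D$ with $N(D)=\{i,j\}$.
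\end{proof}

\begin{prop}\label{prop:3conn}
Let $G$ be a $3$-connected signed graph with a $\oK_5$-minor, but without $\oS$- and $\oK_6$-minors. After switching, there is a set $T$ of five nodes, pairwise joined by odd edges, such that one of the following holds:
\begin{enumerate}[(a)]
\item $G-T$ has a component $D$ with $|N(D)|=3$ such that all edges of $G_D$ are even;
\item there is a set $X\subseteq T$ of four nodes such that each node outside $X$ has no neighbor outside $X$ and is joined to each node of $X$ by an odd edge.
\end{enumerate}
\end{prop}

\begin{proof}
By Lemma~\ref{lem:topological}, after switching there is a $\oK_5$-subdivision with odd branch paths. Let $T$ be the set of branch nodes of any such subdivision. Each component of $G-T$ has at least three neighbors, so Lemma~\ref{lem:paths} shows that
\begin{equation}\label{eq:even}
\text{all proper $T$-paths are even.}
\end{equation}
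In particular, the branch paths are single edges. By Lemma~\ref{lem:balance}, we can switch outside $T$ so that all edges with an end outside $T$ are even. If some component of $G-T$ has exactly three neighbors, then (a) holds. If $V(G)=T$, then (b) holds.

Otherwise, switch at all nodes outside $T$. Now the edges of $G-T$ are even and the edges leaving $T$ are odd. A component with five neighbors would give a $\oK_6$-minor, so each component has exactly four. Let $D$ be a component, $X=N(D)$, and $T=X\cup\{t\}$.

The nodes of $X$ and a tree in $D$ form a $\oK_5$-model. By Lemma~\ref{lem:topological}, it is a subdivision with branch nodes $T'=X\cup\{p\}$ for some $p\in D$. Its branch paths are odd, so \eqref{eq:even} applies to $T'$ as well. A component of $D-p$ would be adjacent to $p$ and, by $3$-connectivity, to a node of $X$. It would thus yield an odd proper $T'$-path. Hence $D=\{p\}$, and in the same way all components of $G-T$ are single nodes.

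Suppose that such a node $p'$ is adjacent to $t$. Then $p'\ne p$. Choose distinct $i,j\in X$ with $i$ adjacent to $p'$. The nodes $i,p',t,j$ lie on a proper $T'$-path with three odd edges, which is impossible. So all components have neighborhood $X$, and (b) holds.
\end{proof}

\section{Garlands and Eulerian Signed Graphs}\label{sec:garlands}

In this section, we introduce the signed supports of the inequalities from \cite{CJNR19} and prove a decomposition theorem for them.

\begin{defi}
Let $F_1$ and $F_2$ be edge-disjoint signed graphs with exactly two common nodes $u,v$. Let $e_1\in E(F_1)$ and $e_2\in E(F_2)$ be edges between $u$ and $v$ of opposite signs. Then $(F_1-e_1)\cup(F_2-e_2)$ is an \emph{odd sum} of $F_1$ and $F_2$ at $\{u,v\}$. A \emph{garland} is a signed graph built from odd cycles and copies of $\oK_5$ by switchings and odd sums. For a garland $F$, put
$$\rho(F)=1+\tfrac35\bigl(|E(F)|-|V(F)|\bigr).$$
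\end{defi}

The difference $|E|-|V|$ is additive under odd sums. Hence $\rho(F)=1+3k$ if $F$ is built using $k$ copies of $\oK_5$. As for ordinary $2$-sums, the summands are arranged in a tree, and the sums may be carried out in any order. Summing with an odd cycle subdivides an edge, and summing with $\oK_5$ replaces an edge $e$ by $K_5-e$. So the underlying graphs of simple garlands are the support graphs other than single edges in \cite[Corollary~3.6]{CJNR19}, and the odd sum is the elimination step used there. The subdivision operation for facets goes back to \cite{BGM85,BM86}.

\begin{lem}\label{lem:garland}
Each garland $F$ has the following properties.
\begin{enumerate}[(a)]
\item $F$ is Eulerian, and it is either an odd digon or simple and $2$-connected.
\item $\tau(F)=\rho(F)$.
\item For each node $z$, some optimal state stays optimal when $z$ is flipped.
\item The vectors $y^s$ of the optimal states span $\R^{E(F)}$.
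\end{enumerate}
\end{lem}

\begin{proof}
The optimal states of an odd cycle frustrate one arbitrary edge, and all claims follow. The optimal states of $\oK_5$ split the nodes into sets of sizes two and three, which gives (b) and (c). They frustrate one edge and the three edges disjoint from it. So their vectors are the rows of $I+A$, where $A$ is the adjacency matrix of the Petersen graph. As $A$ has the eigenvalues $3,1,-2$, we get (d).

Now let $F$ be an odd sum at $\{u,v\}$ of two garlands $F_1,F_2$ satisfying the lemma, and put $\tau_i=\tau(F_i)$. Property (a) is clear. By (c), both values of $s_us_v$ occur among the optimal states of each $F_i$. Since negating a state does not change $y^s$, each optimal state of one summand combines with an optimal state of the other. Every state frustrates exactly one of $e_1$ and $e_2$. Therefore the combined states are optimal for $F$, and $\tau(F)=\tau_1+\tau_2-1=\rho(F)$.

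For (c), take the pair of states given by (c) in the summand containing $z$. If $z\notin\{u,v\}$, extend both by the same optimal state of the other summand. If $z\in\{u,v\}$, combine the pairs of the two summands.

For (d), let $a$ be orthogonal to $y^s$ for all optimal states $s$ of $F$. For an optimal state $s$ of $F_1$, the sum $\sum_{e\in E(F_1)\setminus\{e_1\}}a_ey^s_e$ then depends only on $s_us_v$. So it equals $\alpha-\beta y^s_{e_1}$ for some constants $\alpha,\beta$. Give $e_1$ the coefficient $\beta$ and subtract $\alpha/\tau_1$ from all coefficients on $F_1$. The resulting vector is orthogonal to $y^s$ for all optimal states of $F_1$, and thus zero. Hence $a$ has a constant value $a_1$ on $F_1-e_1$, and likewise a constant value $a_2$ on $F_2-e_2$. The two values of $s_us_v$ give
$$a_1(\tau_1-1)+a_2\tau_2=0=a_1\tau_1+a_2(\tau_2-1).$$
This system has determinant $1-\tau_1-\tau_2\neq0$, so $a=0$.
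\end{proof}

By Lemmas~\ref{lem:garland} and \ref{lem:lift}(a), for each garland $F\subseteq G$ the \emph{garland inequality}
\begin{equation}\label{eq:garland}
y(F)\ge\rho(F)
\end{equation}
defines a facet of $P(G)$. The next theorem is the main step towards completeness.

\begin{thm}\label{thm:decomp}
Let $G$ be an Eulerian signed graph without $\oS$- and $\oK_6$-minors. Then $E(G)$ can be partitioned into garlands and even cycles $F_1,\dots,F_r$ such that $\tau(G)=\sum_i\tau(F_i)$.
\end{thm}

\begin{proof}
Call such a partition \emph{good}. An optimal state of the whole graph is optimal on each part of a good partition. Let $G$ be a counterexample with the fewest nodes and, subject to this, the fewest edges. Put $\tau=\tau(G)$. By minimality,
\begin{equation}\label{eq:irred}
\begin{minipage}{0.8\textwidth}
$E(G)$ has no partition into two or more non-empty Eulerian subgraphs whose $\tau$-values sum to at least $\tau$.
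\end{minipage}
\end{equation}

\emph{Step 1: First reductions.} Suppose that $G$ has no $\oK_5$-minor, and remove the $\tau$ odd cycles given by Theorem~\ref{thm:GG}. The rest is Eulerian and balanced, so it splits into even cycles, and we have a good partition. Hence $G$ has a $\oK_5$-minor.

There are no isolated nodes, and the blocks of $G$ are Eulerian. So $G$ is $2$-connected by \eqref{eq:irred}. Each state frustrates exactly one edge of an odd digon, so \eqref{eq:irred} also rules out odd digons. Finally, $G$ has no node of degree two. Otherwise, it would be a subdivision of a smaller Eulerian signed graph with the same value of $\tau$, and a good partition of that graph would give one of $G$.

\emph{Step 2: $G$ is $3$-connected.} If not, then $G$ is the union of two edge-disjoint $\{u,v\}$-pieces $G_1,G_2$ that share only $u$ and $v$ and have at least three nodes each. Number them so that $G_2$ is balanced if one of them is. By Lemma~\ref{lem:balance}, applied after switching at $u$ if necessary, an unbalanced piece contains paths of both signs from $u$ to $v$.

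Let $m=\tau(G_2)$, and let $\varepsilon$ be the value of $s_us_v$ in an optimal state of $G_2$. Let $m+c$ be the least number of edges of $G_2$ frustrated by a state with $s_us_v=-\varepsilon$. All nodes of $G_2$ other than $u,v$ have even degree, so
$$c\equiv\deg_{G_2}(u)\equiv\deg_{G_2}(v)\pmod 2.$$
Obtain $G_1'$ from $G_1$ by adding edges $f_1,\dots,f_c$ of sign $\varepsilon$ between $u$ and $v$. Obtain $G_2'$ from $G_2$ by adding edges $e_1,\dots,e_c$ of sign $-\varepsilon$ between $u$ and $v$. Both graphs are Eulerian, and
\begin{equation}\label{eq:twosum}
\tau=\tau(G_1')+m,\qquad \tau(G_2')=m+c.
\end{equation}
In particular, $c\ge1$ by \eqref{eq:irred}.

Neither graph has an excluded minor. Indeed, $G_2$ has a path of sign $\varepsilon$ from $u$ to $v$: in the balanced case, an optimal state frustrates no edge, so every such path has this sign. Thus $G_1'$ arises from a minor of $G$ by duplicating an edge. If $G_1$ is unbalanced, the same is true for $G_2'$. Otherwise $G_2$ is balanced, and $u$ meets all odd cycles of $G_2'$. The existence of such a node is inherited by minors and fails for $\oK_5$, hence also for $\oS$ and $\oK_6$.

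So $G_1'$ and $G_2'$, which have fewer nodes than $G$, have good partitions. Some optimal state of $G_2'$ frustrates all of $e_1,\dots,e_c$. Therefore the part $F_j$ containing $e_j$ is not an even cycle, but a garland. By Lemma~\ref{lem:garland}(a), the parts $F_1,\dots,F_c$ are distinct.

In each part $F$ of $G_1'$, replace every edge $f_j$ by $F_j-e_j$. This gives an Eulerian subgraph $\widehat F$ of $G$. Each state frustrates exactly one of $e_j$ and $f_j$, so
$$\tau(\widehat F)\ge\tau(F)+\sum_{j:\,f_j\in E(F)}\bigl(\tau(F_j)-1\bigr).$$
The graphs $\widehat F$ and the remaining parts of $G_2'$ partition $E(G)$. By \eqref{eq:twosum}, their $\tau$-values sum to at least $\tau(G_1')+\tau(G_2')-c=\tau$. By \eqref{eq:irred}, this partition has only one part. So $G_1'$ is itself a garland or an even cycle. It has a node other than $u,v$, and this node has degree at least four. Thus $G_1'$ is a simple garland, $c=1$, and $G_2'=F_1$. But then $G$ is a garland, a contradiction.

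Proposition~\ref{prop:3conn} now leaves two cases.

\emph{Step 3: Case (a).} Let $N(D)=\{1,2,3\}$, and apply Theorem~\ref{thm:LC} to $G_D$ and $N(D)$. Choose a path $Q$ of the resulting family, say from $1$ to $2$. Together with an odd edge $e$ between $1$ and $2$, it forms an odd cycle $C$.

Let $s$ be any state. Obtain $s'$ by changing $s$ on $D$ so that as few edges of $G_D$ as possible are frustrated. Since all edges of $G_D$ are even, we have the following counts.
$$\begin{array}{c|c|c}
 & \text{frustrated by $s'$ in } G_D+e & \text{frustrated by $s$ in } G_D-E(Q)\\ \hline
s_1=s_2=s_3 & 1 & \ge 0\\
s_3\ne s_1=s_2 & \lambda_3+1 & \ge\lambda_3\\
s_1\ne s_2=s_3 & \lambda_1 & \ge\lambda_1-1\\
s_2\ne s_1=s_3 & \lambda_2 & \ge\lambda_2-1
\end{array}$$
The last column counts the paths of the family, other than $Q$, whose ends have different values. All edges outside $G_D+e$ behave in the same way under $s$ and $s'$. As $s'$ frustrates at least $\tau$ edges, we get $\tau(G-E(C))\ge\tau-1$. This contradicts \eqref{eq:irred}.

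\emph{Step 4: Case (b).} There is no odd digon, so all edges of $G$ are odd. We first observe that for each triangle $\Delta$, some optimal state frustrates all three of its edges. Otherwise, each optimal state frustrates exactly one of them. Every other state frustrates at least $\tau+2$ edges of $G$, because $G$ is Eulerian. Then $\tau(G-E(\Delta))\ge\tau-1$, contradicting \eqref{eq:irred}. (This use of parity is standard; compare \cite{GG02,AG14}.)

For $z\notin X$ and $i\in X$, let $w_{zi}\ge1$ be the number of edges between $z$ and $i$. Write $X=\{i,j,k,l\}$ and take an optimal state with $s_z=s_i=s_j$. At most half of the edges at $z$ are frustrated, so $w_{zi}+w_{zj}\le w_{zk}+w_{zl}$. By symmetry, equality holds, and this forces $s_k=s_l=-s_z$. Applying this to all pairs $i,j$, we draw two conclusions. The four numbers $w_{zi}$ have a common value $w_z$, and each of the three splits of $X$ into two pairs is induced by an optimal state.

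Let $M=\sum_{z\notin X}w_z$, and let $L$ be the number of edges of $G[X]$. For $U\subseteq X$ with $|U|\le2$, let $d(U)$ be the number of edges between $U$ and $X\setminus U$. Among the states splitting $X$ into $U$ and $X\setminus U$, the least number of frustrated edges is
$$g(U)=L-d(U)+M|U|.$$
Summing over the three splits into pairs and over the four singletons, respectively, yields
$$3\tau=L+6M\qquad\text{and}\qquad 4\tau\le2L+4M.$$
Hence $g(\emptyset)=L\ge\frac32\tau\ge\tau+2$, where we use $\tau\ge\tau(\oK_5)=4$.

Delete the edges of one copy $K$ of $\oK_5$ on $T$. The formula for $g$ remains valid, with $L$, $M$, and $d(U)$ decreased by $6$, $1$, and $|U|(4-|U|)$. So $g(\emptyset)$ decreases by $6$ and all other values decrease by $4$. Thus $\tau(G-E(K))\ge\tau-4$. Now \eqref{eq:irred} gives $G=K$, which is a garland. This final contradiction proves the theorem.
\end{proof}

\section{Linear Descriptions}\label{sec:linear}

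We begin with the facets that the two excluded minors produce. By Theorem~\ref{thm:K6}, the inequality
\begin{equation}\label{eq:K6}
y(\oK_6)+\sum_{e\ni t}y_e\ge8
\end{equation}
defines a facet of $P(\oK_6)$ for each node $t$. By Lemma~\ref{lem:lift}(b), the facet $y(\oK_5)\ge4$ lifts to a facet
\begin{equation}\label{eq:S}
y(\oS-ab)+\gamma\, y_{ab}\ge4
\end{equation}
of $P(\oS)$. The state separating $\{a,4,5\}$ from $\{b,2,3\}$ frustrates only $ab$, $23$, and $45$, so $\gamma\ge2$. Thus both inequalities have two different positive coefficients.

Call $w\in\Z^E_{\ge0}$ \emph{Eulerian} if $\sum_{e\ni v}w_e$ is even for each node $v$.

\begin{thm}\label{thm:main}
For a signed graph $G$, the following are equivalent:
\begin{enumerate}[(i)]
\item $G$ has no $\oS$-minor and no $\oK_6$-minor;
\item for each Eulerian $w$ there are garlands $F_1,\dots,F_r\subseteq G$, not necessarily distinct, such that each edge $e$ lies in at most $w_e$ of them and $\sum_i\rho(F_i)=\tau_w(G)$;
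\item $P(G)$ is described by $y\ge0$ and the garland inequalities \eqref{eq:garland};
\item each facet of $P(G)$ is defined by a rank inequality.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (i). Replace each edge $e$ by $w_e$ copies and apply Theorem~\ref{thm:decomp}. By Lemma~\ref{lem:garland}(a), no garland of the partition contains two copies of one edge, so each is a copy of a subgraph of $G$. This gives (ii).

Assume (ii), and let $y\ge0$ satisfy all garland inequalities. For $w\in\Z^E_{\ge0}$, apply (ii) to $2w$ to get
$$2w^Ty\ge\sum_iy(F_i)\ge\sum_i\rho(F_i)=2\tau_w(G).$$
Each facet of $P(G)$ has the form $w^Ty\ge\tau_w(G)$ for such a $w$. So $y\in P(G)$, which proves (iii). Clearly, (iii) implies (iv).

Finally, suppose that $G$ contains a model of $\oK_6$ or $\oS$. Lemma~\ref{lem:lift} lifts \eqref{eq:K6} or \eqref{eq:S} first to the model and then to $G$. The resulting facet has two different positive coefficients, so (iv) fails.
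\end{proof}

In particular, under (i) the linear program with the constraints in (iii) has a half-integral optimal dual solution for all $w\in\Z^E_{\ge0}$. The next example shows that the class goes beyond $2$-sums of $\oK_5$-minor-free signed graphs and copies of $\oK_5$.

\begin{ex}\label{ex:rich}
Let $G$ be the union of $\oK_5$ on $\{1,\dots,5\}$ and an arbitrary graph $J$ with only even edges that meets $\oK_5$ in the nodes $1,2,3$. If $J$ is a large complete graph, then $G$ is $3$-connected, contains a large clique, and has a $\oK_5$-minor. So neither \cite{CJNR19} nor \cite{Gue01} applies.

We check (ii). Replace each edge $e$ by $w_e$ copies, and then replace $J$ by one even edge for each $\{1,2,3\}$-path given by Theorem~\ref{thm:LC}. This preserves $\tau$ and the parity of the degrees. The new graph has five nodes, so Theorem~\ref{thm:decomp} applies, and its garlands are odd cycles and copies of $\oK_5$. The latter use no new edge, since such an edge forms only even triangles with node $4$. The odd cycles correspond to edge-disjoint odd closed trails in the original graph, each of which contains an odd cycle. \hfill$\blacktriangleleft$
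\end{ex}

The second excluded minor can be dropped at the price of one more class of inequalities. Let $H\subseteq G$ be a $\oK_6$-subdivision, and let $H_t$ be the union of the five branch paths at a branch node $t$. The \emph{subdivided hexagonal inequality}
\begin{equation}\label{eq:hex}
y(H)+y(H_t)\ge8
\end{equation}
is valid for $P(G)$ by \eqref{eq:K6}: if a state frustrates an edge of $\oK_6$, then it frustrates an edge of the corresponding branch path.

\begin{thm}\label{thm:hex}
For a signed graph $G$, the following are equivalent:
\begin{enumerate}[(i)]
\item $G$ has no $\oS$-minor;
\item $P(G)$ is described by $y\ge0$ and the inequalities \eqref{eq:garland} and \eqref{eq:hex}.
\end{enumerate}
\end{thm}

\begin{proof}
If $G$ contains an $\oS$-model, then \eqref{eq:S} lifts to a facet supported on this model. It is not given by a rank inequality. Neither is it of the form \eqref{eq:hex}, because the model has maximum degree at most four. So (ii) implies (i).

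For the converse, consider first $G=\oK_6$. A facet-defining inequality with coefficient zero on an edge $e$ is valid for $P(\oK_6-e)$, to which Theorem~\ref{thm:main} applies. A facet with all coefficients positive corresponds to a facet $c^Tx\le\beta$ of $\CutP(K_6)$ with all $c_e>0$. By Theorem~\ref{thm:K6}, it is \eqref{eq:K6}.

Now let $G$ be any $\oS$-minor-free signed graph, let $y$ satisfy the inequalities in (ii), and let $w\ge0$. We have to show $w^Ty\ge\tau_w(G)$. Both sides are additive over blocks. By Theorem~\ref{thm:main}, we may therefore assume that $G$ is $2$-connected and has a $\oK_6$-minor. Take the pieces $J_{ij}$ from Proposition~\ref{prop:K6}. Let $\lambda_{ij}$ be the least $w$-weight of a cut separating $i$ from $j$ in $J_{ij}$, and let $y'_{ij}$ be the least $y$-length of a path from $i$ to $j$ in $J_{ij}$.

By Lemma~\ref{lem:balance}, switching at $j$ and at inner nodes makes all edges of $J_{ij}$ even. Hence, for the unswitched signs and given $s_i,s_j$, the least frustrated weight in $J_{ij}$ is $0$ if $s_i\ne s_j$ and $\lambda_{ij}$ if $s_i=s_j$. This shows $\tau_w(G)=\tau_\lambda(\oK_6)$.

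Shortest paths in the fifteen pieces form a $\oK_6$-subdivision, and subdivisions of garlands are garlands. So $y'$ satisfies the inequalities in (ii) for $\oK_6$, and thus $y'\in P(\oK_6)$. By the max-flow min-cut theorem, $\sum_{e\in E(J_{ij})}w_ey_e\ge\lambda_{ij}y'_{ij}$. Altogether,
$$w^Ty\ge\lambda^Ty'\ge\tau_\lambda(\oK_6)=\tau_w(G).\qedhere$$
\end{proof}

We return to the cut polytope of an unsigned simple graph $G$. Let $F\subseteq G$ and $O\subseteq E(F)$ be such that $F$ is a garland when exactly the edges in $O$ are odd. Under \eqref{eq:subst}, its inequality reads
\begin{equation}\label{eq:cut}
\sum_{e\in O}x_e-\sum_{e\in E(F)\setminus O}x_e\ \le\ |O|-1-\tfrac35\bigl(|E(F)|-|V(F)|\bigr).
\end{equation}
For instance, the last inequality in \cite[Example~3.5]{CJNR19} has $|O|=15$, $|E(F)|=18$, and $|V(F)|=8$, and hence right-hand side $8$.

\begin{cor}\label{cor:unsigned}
For a simple graph $G$, the following are equivalent:
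\begin{enumerate}[(i)]
\item $G$ is $S$-minor-free;
\item for each subgraph $G'$, the inequalities $0\le x_e\le1$ and \eqref{eq:cut} describe $\CutP(G')$;
\item for each subgraph $G'$, all facets of $\CutP(G')$ can be defined with coefficients $0,\pm1$.
\end{enumerate}
In this case, the facets of $\CutP(G)$ are given precisely by $0\le x_e\le1$ for the edges in no triangle, and by \eqref{eq:cut} for the garlands $F$ that are induced subgraphs of $G$.
\end{cor}

\begin{proof}
If $G$ is $S$-minor-free, then it is $K_6$-minor-free. So Theorem~\ref{thm:main} applies to each signing of each subgraph, and (ii) follows via \eqref{eq:subst}. Clearly, (ii) implies (iii). If $G$ has an $S$-minor, then it can be signed to contain an $\oS$-model. Lift \eqref{eq:S} to $G$, and let $G'$ be the support of the lifted inequality. By Lemma~\ref{lem:lift}(a), we get a facet of $P(G')$ with all coefficients positive, and hence a facet of $\CutP(G')$ violating (iii).

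We turn to the last statement. The criterion for edge inequalities holds in every graph \cite{BM86}. Let $F$ be an induced garland. Suppose that $\sum_{uv\in E(G)}a_{uv}s_us_v$ is constant on the states that are optimal on $F$. Flipping a node $z\notin V(F)$ shows that $\sum_{u:\,uz\in E(G)}a_{uz}s_u=0$ for all these states. By Lemma~\ref{lem:garland}(c), for each $u$ two of these states differ only in $u$, so $a_{uz}=0$. Thus $a$ is supported on $E(F)$. By Lemma~\ref{lem:garland}(d), the equation is then a multiple of the one given by \eqref{eq:cut}. So \eqref{eq:cut} defines a facet.

It remains to treat garlands with a chord. We claim: \emph{if $u,v$ are non-adjacent nodes of a simple garland $F$ and $F+uv$ is $S$-minor-free, then $F$ is an odd sum of two garlands at $\{u,v\}$.} Neither summand is then a digon. So the inequality of $F$ is the sum of two valid inequalities involving $x_{uv}$, and it defines no facet.

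We prove the claim by induction on $\rho(F)$. It is clear for odd cycles. Otherwise, $F$ arises from a summand $\oK_5$ by odd sums with garlands $F_{ij}$, possibly digons, along its ten edges $ij$. By Lemma~\ref{lem:garland}(a), each node of $F_{ij}$ lies on a path from $i$ to $j$ in $F_{ij}$ that avoids the deleted edge.

Suppose that no $F_{ij}$ contains both $u$ and $v$. Then $F$ contains a $K_5$-subdivision through $u$ and $v$ in which one of them is an inner node of a branch path that misses the other. Give this subdivision new signs so that all branch paths are odd, and add $uv$ with either sign. By Lemma~\ref{lem:paths}, the result has an $\oS$-minor, a contradiction.

So some $F_{ij}$ contains $u$ and $v$. If $\{u,v\}=\{i,j\}$, we are done. Otherwise, $u$ and $v$ are non-adjacent in $F_{ij}$, and $F_{ij}+uv$ is an unsigned minor of $F+uv$. By induction, $F_{ij}$ is an odd sum at $\{u,v\}$. Attaching the rest of $F$ to the summand containing the edge $ij$ proves the claim.
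\end{proof}

Since $S$ has both $K_{3,3}$ and $K_5$ as minors, Corollary~\ref{cor:unsigned} covers the graphs of \cite{CJNR19} and of \cite{BM86}. Its implication from (i) to (ii) could also be derived by combining Seymour's splitter theorem \cite{Sey80} with the $2$-sum argument of \cite{CJNR19}. Example~\ref{ex:rich} shows that such a decomposition is not available for signed graphs. We also note that the triangles in \cite[Theorem~3.3]{CJNR19} have to be read as chordless cycles, as the induced $4$-cycles of the octahedron show. Our proofs do not use that theorem.

\subsection*{Algorithmic Consequences}
The descriptions above may have exponential size, but they are implied by a system of polynomial size.

\begin{cor}
The \MC{} problem can be solved in polynomial time on all simple graphs $G$ with integer weights $c$ such that $G_c$ has no $\oS$-minor.
\end{cor}

\begin{proof}
Let $G$ have $n$ nodes, and use one variable $0\le x_{uv}\le1$ for each pair of nodes. Impose the inequalities of Theorem~\ref{thm:K6}, with all switchings, on all sets of three, five, and six nodes. These $\mathcal{O}(n^6)$ constraints hold for all cuts.

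The inequality of an odd sum is the sum of the inequalities of its summands, because the two deleted edges contribute $x_{uv}+(1-x_{uv})=1$. Long cycles and subdivisions arise by odd sums with triangles. So the constraints imply \eqref{eq:garland} and \eqref{eq:hex} for $G_c$. By Theorem~\ref{thm:hex}, each feasible $x$ yields a point of $P(G_c)$ via \eqref{eq:subst}.

Let $e_1,\dots,e_m$ be the edges of $G_c$, and minimize $\sum_i(2^m|c_{e_i}|+2^{i-1})y_{e_i}$ subject to the constraints. This objective has a unique minimizer over $P(G_c)$, which is the vector $y^s$ of a maximum cut. The linear program therefore returns this vector, and a corresponding state can be read off along a spanning forest.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Two excluded minors characterize the signed graphs whose cut polyhedra are described by the inequalities of \cite{CJNR19}. No other rank inequality can enlarge this class: by Theorem~\ref{thm:main}, a cut polyhedron with any further facet also has a facet that is not given by a rank inequality.

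For the cut polytope of a single unsigned graph, the corresponding property is not closed under taking subgraphs. The graph obtained from $K_5$ by joining a new node to a triangle contains $S$. Nevertheless, triangle and $K_5$-inequalities describe its cut polytope, by Barahona's theorem on clique-sums \cite{Bar83}. So the following part of \cite[Question~3]{CJNR19} cannot be answered by excluded minors.

\begin{question}
Which graphs with an $S$-minor have a cut polytope described by the edge inequalities and \eqref{eq:cut}?
\end{question}

Our algorithm relies on linear programming, and it does not match the planar running time achieved in \cite{CJNR19} for $K_{3,3}$-minor-free graphs.

\begin{question}
Is there a combinatorial polynomial-time algorithm that finds a maximum cut and the garlands of Theorem~\ref{thm:main}(ii), listed with their multiplicities?
\end{question}

\begin{thebibliography}{CJNR19}

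\bibitem[AG14]{AG14}
A.~Abdi and B.~Guenin.
\newblock Packing odd $T$-joins with at most two terminals.
\newblock arXiv:1410.7423, 2014.

\bibitem[Bar83]{Bar83}
F.~Barahona.
\newblock The max-cut problem on graphs not contractible to $K_5$.
\newblock {\em Oper. Res. Lett.}, 2(3):107--111, 1983.

\bibitem[BGM85]{BGM85}
F.~Barahona, M.~Gr\"otschel, and A.R. Mahjoub.
\newblock Facets of the bipartite subgraph polytope.
\newblock {\em Math. Oper. Res.}, 10(2):340--358, 1985.

\bibitem[BM86]{BM86}
F.~Barahona and A.R. Mahjoub.
\newblock On the cut polytope.
\newblock {\em Math. Programming}, 36(2):157--173, 1986.

\bibitem[Che77]{Che77}
B.V. Cherkassky.
\newblock A solution of a problem on multicommodity flows in a network (in Russian).
\newblock {\em Ekonomika i Matematicheskie Metody}, 13:143--151, 1977.

\bibitem[CJNR19]{CJNR19}
M.~Chimani, M.~Juhnke-Kubitzke, A.~Nover, and T.~R\"omer.
\newblock Cut polytopes of minor-free graphs.
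\newblock arXiv:1903.01817, 2019.

\bibitem[DL10]{DL10}
M.M. Deza and M.~Laurent.
\newblock {\em Geometry of Cuts and Metrics}, volume~15 of {\em Algorithms and Combinatorics}.
\newblock Springer, 2010.

\bibitem[FMU92]{FMU92}
J.~Fonlupt, A.R. Mahjoub, and J.P. Uhry.
\newblock Compositions in the bipartite subgraph polytope.
\newblock {\em Discrete Math.}, 105:73--91, 1992.

\bibitem[GG02]{GG02}
J.F. Geelen and B.~Guenin.
\newblock Packing odd circuits in Eulerian graphs.
\newblock {\em J. Combin. Theory Ser. B}, 86:280--295, 2002.

\bibitem[GP81]{GP81}
M.~Gr\"otschel and W.R. Pulleyblank.
\newblock Weakly bipartite graphs and the max-cut problem.
\newblock {\em Oper. Res. Lett.}, 1(1):23--27, 1981.

\bibitem[Gue01]{Gue01}
B.~Guenin.
\newblock A characterization of weakly bipartite graphs.
\newblock {\em J. Combin. Theory Ser. B}, 83:112--168, 2001.

\bibitem[Kar72]{Kar72}
R.M. Karp.
\newblock Reducibility among combinatorial problems.
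\newblock In {\em Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem[KLM23]{KLM23}
K.~Kaparis, A.N. Letchford, and I.~Mourtos.
\newblock On cut polytopes and graph minors.
\newblock {\em Discrete Optim.}, 50, 2023.

\bibitem[Lov76]{Lov76}
L.~Lov\'asz.
\newblock On some connectivity properties of Eulerian graphs.
\newblock {\em Acta Math. Acad. Sci. Hungar.}, 28:129--138, 1976.

\bibitem[Sch02]{Sch02}
A.~Schrijver.
\newblock A short proof of Guenin's characterization of weakly bipartite graphs.
\newblock {\em J. Combin. Theory Ser. B}, 85:255--260, 2002.

\bibitem[Sey80]{Sey80}
P.D. Seymour.
\newblock Decomposition of regular matroids.
\newblock {\em J. Combin. Theory Ser. B}, 28:305--359, 1980.

\bibitem[Sey81]{Sey81}
P.D. Seymour.
\newblock Matroids and multicommodity flows.
\newblock {\em European J. Combin.}, 2:257--290, 1981.

\end{thebibliography}
\end{document}
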